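# A one-sided comparison of REML and GCV fits for a class of semiparametric linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cross-validation (GCV) and restricted maximum likelihood (REML) can select very different smoothing parameters for the same data. We ask how different the resulting fits can be, making no assumption about how the data were generated. Suppose that there is a single penalty, that GCV is minimized globally, and that the number of penalized coefficients is at most a quarter of the residual degrees of freedom of the parametric part of the model. We prove that the smooth term fitted by REML is then at most 3/2 times as large, in Euclidean norm, as that fitted by GCV. If the REML smoothing parameter is the smaller by a factor $\rho>1$, the two terms differ by at most $\min(1/2,\,2/\rho)$ times the norm of the GCV term. The constants 3/2 and 1/2 and the order $1/\rho$ are sharp, and in general no bound holds with the criteria interchanged. For polynomially decaying eigenvalues, we also show that the excess degrees of freedom of REML found asymptotically by Wahba are, in order of magnitude, the worst possible over all data sets. Bounds with larger constants are given for larger bases and for selection among several penalties.

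*Keywords:* Degrees of freedom; Generalized cross-validation; Linear mixed model; Restricted maximum likelihood; Roughness penalty; Undersmoothing

## 1 Introduction

The smoothing parameter $\lambda$ of a penalized regression is most often chosen by generalized cross-validation (GCV; Craven and Wahba, 1979) or by restricted maximum likelihood (REML; Ruppert *et al.*, 2003; Wood, 2011). Each method has been charged with undersmoothing. Wahba (1985) showed that REML asymptotically smooths too little when the true function is very smooth. On the other hand, prediction error criteria such as GCV give a more variable choice of $\lambda$, and occasionally a much too rough fit (Stein, 1990; Efron, 2001; Kou, 2004; Kauermann, 2005; Krivobokova, 2013). All of these comparisons describe sampling behaviour under a model for the data.

Much less is known about how the two choices are related on a single data set. Reiss and Ogden (2009) put the two estimating equations into a common form. They deduced that the same inequality decides whether each criterion has a local optimum at $\lambda=\infty$, and that the two choices coincide when certain eigenvalues of the design are all equal. They also suggested using each method as a check on the other. This suggestion raises a question that, to our knowledge, has not been studied: when the eigenvalues are unequal, what kinds of disagreement between the two fits are possible at all?

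The answer is one-sided. GCV can fit a smooth term where REML fits none, but the reverse never happens. When the basis dimension is at most a quarter of the available degrees of freedom, the REML smooth term is at most 3/2 times as large as the GCV term, whatever the eigenvalues and the response. More surprisingly, under the same condition, a REML smoothing parameter far *below* the GCV value forces the two fits to be *close*, relative to their size.

The nearest earlier result that we know of is due to Greven and Kneib (2010). They showed that the conventional conditional Akaike criterion favours including a random effect whenever its estimated variance is positive. Part (i) of our Theorem 1 is a GCV counterpart of that observation. Our main contribution is to give sharp quantitative bounds for the case in which both criteria retain the smooth term.

Section 2 describes the model, and Section 3 derives the identities on which our arguments rest. Section 4 asks when one criterion can detect a smooth term that the other misses. The main theorem appears in Section 5, and its consequences for degrees of freedom in Section 6. Section 7 shows in what sense the bounds are sharp, and Section 8 concludes. The theorems are proved in the appendices.

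## 2 The model and assumptions

We work in the setting of Reiss and Ogden (2009), which includes penalized spline smoothing and functional principal component regression (Reiss and Ogden, 2007). The model $\boldsymbol y=\boldsymbol X\boldsymbol\beta+\boldsymbol Z\boldsymbol u+\boldsymbol\varepsilon$ is fitted by minimizing

$$\|\boldsymbol y-\boldsymbol X\boldsymbol\beta-\boldsymbol Z\boldsymbol u\|^2+\lambda\boldsymbol u^T\boldsymbol W\boldsymbol u .$$

The following assumptions are in force throughout.

1. $\boldsymbol X$ is $n\times p$ and $\boldsymbol Z$ is $n\times q$, both of full column rank, with $q\ge1$ and $p+q<n$.
2. $\boldsymbol W$ is positive definite.
3. $\boldsymbol X^T\boldsymbol Z=\boldsymbol 0$.
4. $\boldsymbol y$ is not in the column space of $(\boldsymbol X\ \boldsymbol Z)$.

Assumption 3 can be arranged by regressing the columns of $\boldsymbol Z$ on $\boldsymbol X$, which changes neither the fitted values nor the criteria. Assumption 4 excludes only an exact unpenalized fit. Otherwise $\boldsymbol y$ is an arbitrary vector.

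Our object of study is the fitted smooth term $\boldsymbol f_\lambda=\boldsymbol Z\hat{\boldsymbol u}$. It is the difference between the penalized fit and the least squares fit on $\boldsymbol X$ alone. Put

$$N=n-p,\qquad \kappa=N/(N-q).$$

Let $\gamma_1\ge\dots\ge\gamma_q$ be the positive eigenvalues of $\boldsymbol Z\boldsymbol W^{-1}\boldsymbol Z^T$, and let $z_1,\dots,z_q$ be the squared coordinates of $\boldsymbol y$ along corresponding orthonormal eigenvectors. Let $z_0>0$ be the residual sum of squares of the unpenalized fit. For $0<\lambda\le\infty$, define

$$e_{\lambda i}=\frac{\gamma_i}{\lambda+\gamma_i},\qquad d_{\lambda i}=1-e_{\lambda i},\qquad D_\lambda=\sum e_{\lambda i},\qquad T_\lambda=\sum e_{\lambda i}^2 .$$

Here and below, unlabelled sums run over $i=1,\dots,q$. The smoother multiplies the $i$th coordinate of $\boldsymbol y$ by $e_{\lambda i}$. Thus $\|\boldsymbol f_\lambda\|^2=\sum z_ie_{\lambda i}^2$, and $D_\lambda$ is the degrees of freedom of the smooth term.

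## 3 The two criteria at their stationary points

For $k=0,1,2,\dots$, let

$$Q_{\lambda k}=z_0+\sum z_id_{\lambda i}^k,\qquad t_{\lambda k}=N-q+\sum d_{\lambda i}^k .$$

We write $Q_0$ for $Q_{\lambda0}$, which does not depend on $\lambda$. Up to a constant factor and an additive constant respectively, the GCV criterion and the profile restricted log likelihood are

$$V(\lambda)=\frac{N^2Q_{\lambda2}}{(N-D_\lambda)^2},\qquad l_R(\lambda)=-\frac12\left[\sum\log(1+\gamma_i/\lambda)+N\log Q_{\lambda1}\right].$$

With this scaling, $V(\infty)=Q_0$ and $V(0+)=\kappa^2z_0$.

Let $h_k(\lambda)=Q_{\lambda k}/t_{\lambda,k-1}$. We use three facts from Reiss and Ogden (2009, Section 6 and Theorem 1(ii)). The stationary points of $l_R$ are the solutions of $h_1=h_2$; those of $V$ are the solutions of $h_2=h_3$; and each criterion attains its optimum in $(0,\infty]$. The function shared by the two equations is the usual variance estimate

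$$\sigma_\lambda^2=h_2(\lambda)=V(\lambda)(N-D_\lambda)/N^2. \tag{1}$$

We say that a criterion *chooses* $\lambda$ if $\lambda$ is one of its global optima. From now on, $\lambda_G$ is any value chosen by GCV. We allow $\lambda_R$ to be any *REML solution*, meaning either a stationary point of $l_R$ or $\infty$. This includes the global maximum, and also any local maximum that mixed model software might return. Subscripts $G$ and $R$ on $\boldsymbol f,e,d,D,T,Q,V$ and $\sigma^2$ denote evaluation at $\lambda_G$ and $\lambda_R$.

**Lemma 1** *(i) If $\lambda_R<\infty$, then*

$$\sum z_ie_{Ri}d_{Ri}=\sigma_R^2D_R, \tag{2}$$

$$\|\boldsymbol f_R\|^2=Q_0-V_R+V_RD_R^2/N^2. \tag{3}$$

*(ii) If $\lambda_G<\infty$, then*

$$\sum z_ie_{Gi}d_{Gi}^2=\sigma_G^2\sum e_{Gi}d_{Gi}, \tag{4}$$

$$\sum z_ie_{Gi}^2(1+2d_{Gi})=Q_0-V_G+V_G\{D_G^2+2T_G(N-D_G)\}/N^2. \tag{5}$$

*Proof.* At $\lambda_R$ we have $Q_{R1}=N\sigma_R^2$ and $Q_{R2}=(N-D_R)\sigma_R^2$. The left side of (2) is $Q_{R1}-Q_{R2}$. The left side of (3) is $Q_0-2Q_{R1}+Q_{R2}=Q_0-\sigma_R^2(N+D_R)$.

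At $\lambda_G$ we have $Q_{G2}=\sigma_G^2t_{G1}$ and $Q_{G3}=\sigma_G^2t_{G2}$. The left side of (4) is $Q_{G2}-Q_{G3}$. The left side of (5) is $Q_0-3Q_{G2}+2Q_{G3}=Q_0-\sigma_G^2(N+D_G-2T_G)$. Now apply (1). □

By (2) and (4), a finite $\lambda_R$ or $\lambda_G$ always gives a nonzero smooth term. The other two identities explain the asymmetry between the criteria. Call $Q_0-V(\lambda)$ the gain in GCV at $\lambda$. Equation (3) says that the gain at a REML solution is $\|\boldsymbol f_R\|^2$, apart from a correction involving $(D_R/N)^2$. Equation (5) implies that the largest possible gain is at most $3\|\boldsymbol f_G\|^2$.

## 4 Can one criterion find a smooth term that the other misses?

Define two averages of the eigenvalues,

$$\bar\gamma=\frac1N\sum\gamma_i,\qquad \tilde\gamma=\frac{\sum\gamma_i^2}{\sum\gamma_i}.$$

Both criteria have a local optimum at $\infty$ if $\sum z_i\gamma_i/Q_0<\bar\gamma$, and neither does if the opposite strict inequality holds (Reiss and Ogden, 2009, Theorem 2; see also Cox *et al.*, 1988, and Crainiceanu and Ruppert, 2004). For global optima this symmetry is lost, except in a class of designs that can be described exactly.

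**Theorem 1** *Under Assumptions 1–4:*

*(i) If GCV chooses $\lambda=\infty$, then $l_R$ has no stationary point and is strictly increasing, so REML also chooses $\lambda=\infty$.*

*(ii) If*

$$2\tilde\gamma+\bar\gamma\le3\gamma_q, \tag{6}$$

*then GCV chooses $\infty$ whenever REML does. If (6) fails, there is a nonempty open set of responses for which $l_R$ is strictly increasing but GCV does not choose $\infty$.*

Condition (6) holds for equal eigenvalues, in agreement with Theorem 3 of Reiss and Ogden (2009). It requires $\tilde\gamma<3\gamma_q/2$, so it fails for the widely spread eigenvalues of a typical spline basis. For such a design, no multiple of $\|\boldsymbol f_R\|$ bounds $\|\boldsymbol f_G\|$ for all responses.

In the other direction there is always a bound. It holds even when the criteria are also used to choose the basis or the penalty.

**Theorem 2** *Fix $\boldsymbol X$ and $\boldsymbol y$, and consider any collection of pairs $(\boldsymbol Z,\boldsymbol W)$ satisfying Assumptions 1–4, with each $\boldsymbol Z$ having at most $q<N$ columns. Suppose that $\boldsymbol f_G$ attains the minimum of GCV jointly over the collection and $\lambda$. Let $\boldsymbol f_R$ be the smooth term at a REML solution for any member of the collection. Then*

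$$\|\boldsymbol f_R\|\le\sqrt3\,\kappa\,\|\boldsymbol f_G\|.$$

The collection might be indexed by the number of principal components. For an additive model with penalty $\sum_j\lambda_j\boldsymbol W_j$, it can be indexed by the ratios of the $\lambda_j$, with $\lambda$ as their common scale.

## 5 How different are the fits when REML smooths less?

We return to a single pair $(\boldsymbol Z,\boldsymbol W)$. If $\lambda_R\ge\lambda_G$, then REML shrinks every coordinate at least as much as GCV does. The case of interest is therefore $\lambda_R<\lambda_G$. By Theorem 1(i), the ratio

$$\rho=\lambda_G/\lambda_R$$

is then finite.

**Theorem 3** *Suppose that Assumptions 1–4 hold.*

*(i) If $q\le N/4$ and $\lambda_R<\lambda_G$, then*

$$\|\boldsymbol f_R-\boldsymbol f_G\|\le\min\left(\frac12,\ \frac2\rho\right)\|\boldsymbol f_G\|. \tag{7}$$

*Consequently, if $q\le N/4$, then for either ordering of $\lambda_R$ and $\lambda_G$,*

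$$\|\boldsymbol f_R\|\le\tfrac32\|\boldsymbol f_G\|. \tag{8}$$

*(ii) For any $q<N$, if $\lambda_R<\lambda_G$, then $\|\boldsymbol f_R-\boldsymbol f_G\|\le13\kappa^4\rho^{-1}\|\boldsymbol f_G\|$.*

For two arbitrary smoothing parameters in the ratio $\rho$, the relative difference between the fits can be nearly $\rho-1$. For the two values selected by the criteria, the bound instead tends to zero as $\rho$ grows. Roughly speaking, REML can smooth much less than GCV only when the fit is dominated by components that neither method shrinks appreciably.

Because (8) holds for every response, it holds under any error distribution, including correlated and heavy-tailed errors. For instance, suppose that $q\le N/4$ and the true smooth term is zero. Then in every sample, the squared error of the REML estimate of that term is at most 9/4 times that of the GCV estimate.

## 6 Degrees of freedom of the two fits

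Fits that are close relative to their size may still have very different degrees of freedom. The next result limits this difference.

**Theorem 4** *Suppose that Assumptions 1–4 hold, that $q\le N/4$, and that $\lambda_R$ is a local or global maximum of $l_R$.*

*(i) If $\lambda_R<\infty$ and $\rho\ge3$, then*

$$\sigma_R^2T_R\le\frac{26}{\rho^2}\|\boldsymbol f_G\|^2\qquad\text{and}\qquad \rho\,T_R\le56\,\frac{\gamma_1}{\lambda_G}\,D_G. \tag{9}$$

*(ii) If $c_1i^{-a}\le\gamma_i/\gamma_1\le c_2i^{-a}$ for $i=1,\dots,q$, where $a>1$ and $c_1,c_2>0$, then*

$$D_R\le C\left(D_G+D_G^{(2a+1)/(a+1)}\right), \tag{10}$$

*where $C$ depends only on $a$, $c_1$ and $c_2$.*

The quantity $\sigma_R^2T_R$ is the usual estimate of the total variance of $\boldsymbol f_R$, with $\lambda$ treated as fixed. The first inequality in (9) therefore says that a large $\rho$ can occur only when the estimated signal-to-noise ratio is high.

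An $m$th-derivative penalty corresponds to $a=2m$. For a sufficiently smooth true function, Wahba's (1985) asymptotic analysis gives degrees of freedom of order $n^{1/(4m+1)}$ for GCV and $n^{1/(2m+1)}$ for REML. These orders are related by exactly the exponent in (10), which is 9/5 for cubic splines. Thus, under the conditions of Theorem 4(ii), no data set produces an excess of larger order than the one she found.

## 7 Sharpness of the bounds

The following statements hold even when $\lambda_R$ is required to be the global maximum of $l_R$. In parts (i)–(iv), the ratio $q/N$ can be made as small as we please.

**Theorem 5** *(i) The constants $1/2$ in (7) and $3/2$ in (8) cannot be reduced.*

*(ii) There is a sequence of designs and responses along which $\rho\to\infty$ and $\rho\|\boldsymbol f_R-\boldsymbol f_G\|/\|\boldsymbol f_G\|\to1/4$.*

*(iii) The constant $\sqrt3$ in Theorem 2 cannot be reduced, even for a collection of two members over which both criteria are optimized globally.*

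*(iv) For each $a>1$, the exponent $(2a+1)/(a+1)$ in (10) cannot be reduced.*

*(v) Over single designs with $q=N-1$, the ratio $\|\boldsymbol f_R\|/\|\boldsymbol f_G\|$ is unbounded. Hence (8) requires some restriction on $q/N$.*

The example behind (i) shows where 3/2 comes from. The signal lies along the leading eigenvector, and there are many small eigenvalues. In the limit, the two estimating equations become

$$d_{G1}^3=1/B,\qquad d_{R1}^2=1/B,$$

where $B>1$ measures the strength of the signal. The ratio of the fits is then $(1-B^{-1/2})/(1-B^{-1/3})$, which tends to 3/2 as $B\downarrow1$. For $B=10^6$, by contrast, the smoothing parameters differ by a factor of about 10 while the fits differ by less than 1%.

## 8 Discussion

Our results help in interpreting a comparison of the two criteria on a given data set. With a basis of moderate size, a REML smoothing parameter far below the GCV value implies that the two smooth terms are nearly the same. A GCV value far below the REML value carries no such guarantee, since the criteria may disagree on whether there is any smooth term at all.

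Two limitations should be kept in mind. First, we compare fitted values, and we do so relative to the size of the smooth term. A difference that is small on this scale may be large relative to the estimation error, as in Wahba's examples, and it may be magnified in derivatives or in the coefficient function of a functional regression. Second, GCV must be minimized globally. The proof of Theorem 3 does, however, apply to any stationary point of $V$ at which $V$ exceeds neither $V(\lambda_R)$ nor $V(0+)$, and this is easy to check.

We have not determined the largest fraction $q/N$ for which (8) holds. Nor have we found the best constant in the $1/\rho$ bound of (7), which lies between 1/4 and 2 for large $\rho$. The dependence on $\kappa$ in Theorem 3(ii) is not claimed to be optimal.

## Appendix A: Proofs of Theorems 1 and 2

For a finite REML solution, let $J=Q_{R2}^{-1/2}\sum z_ie_{Ri}d_{Ri}$. By (1) and (2),

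$$J^2=\frac{V_RD_R^2}{N^2},\qquad \frac{J}{Q_{R2}^{1/2}}=\frac{D_R}{N-D_R}\le\kappa-1. \tag{11}$$

The Cauchy–Schwarz inequality gives $J^2\le\|\boldsymbol f_R\|^2(Q_{R2}-z_0)/Q_{R2}$. Hence, by (3),

$$Q_0-V_R=\|\boldsymbol f_R\|^2-J^2\ge\|\boldsymbol f_R\|^2z_0/Q_{R2}>0. \tag{12}$$

### Proof of Theorem 1

(i) By (12), we have $V<V(\infty)$ at every stationary point of $l_R$. If GCV chooses $\infty$, there is therefore no such point. Since $l_R\to-\infty$ as $\lambda\to0$, the function $l_R$ is strictly increasing.

(ii) Put $\theta=1/\lambda$ and $\nu=\sum z_i\gamma_i/Q_0$, and define

$$\Psi(\theta)=(1+\theta)\frac{\partial(-2l_R)}{\partial\theta}=(1+\theta)\left[\sum\gamma_id_{\lambda i}-\frac{N\sum z_i\gamma_id_{\lambda i}^2}{Q_{\lambda1}}\right].$$

This function is jointly continuous in $\theta\in[0,\infty]$ and the data, with $\Psi(0)=N(\bar\gamma-\nu)$ and $\Psi(\infty)=q$.

Suppose first that (6) holds and that REML chooses $\infty$, so that $\nu\le\bar\gamma$. Write $x=\gamma_q\theta$, $\bar x=\bar\gamma\theta$ and $x+w=\tilde\gamma\theta$. Then $w\ge0$, and (6) says that $2w+\bar x\le x$. The ratio $(1-d_{\lambda i}^2)/\gamma_i$ is a decreasing function of $\gamma_i$, so

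$$\frac{Q_{\lambda2}}{Q_0}\ge1-\bar x\,\frac{2+x}{(1+x)^2}.$$

Jensen's inequality, with weights proportional to $\gamma_i$, gives $D_\lambda/N\ge\bar x/(1+x+w)$. Therefore

$$\left(1-\frac{D_\lambda}N\right)^2\le1-\bar x\,\frac{2+2x+2w-\bar x}{(1+x+w)^2}\le1-\bar x\,\frac{2+x+4w}{(1+x+w)^2}.$$

Since $w\le x/2$, we have

$$(2+x+4w)(1+x)^2-(2+x)(1+x+w)^2=w\{2x+2x^2-(2+x)w\}\ge0.$$

These three displays give $V(\lambda)\ge Q_0$ for every $\lambda$, so GCV chooses $\infty$.

Now suppose that (6) fails. Consider data with $z_q=\omega\in[0,1)$, $z_0=1-\omega$ and all other $z_i=0$, so that $Q_0=1$. We claim that for some $\omega$, both $\omega\gamma_q<\bar\gamma$ and $\min V<1$. If $\bar\gamma\ge\gamma_q$, take $\omega$ so close to 1 that $\kappa^2z_0<1$. If $\bar\gamma<\gamma_q$, then at $\omega=\bar\gamma/\gamma_q$,

$$Q_{\lambda2}-(1-D_\lambda/N)^2=\bar\gamma(3\gamma_q-2\tilde\gamma-\bar\gamma)\theta^2+O(\theta^3).$$

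This is negative for small $\theta>0$, and a slightly smaller $\omega$ proves the claim.

For each finite $\lambda$, the value $V(\lambda)$ is continuous and decreasing in $\omega$. So GCV chooses $\infty$ exactly for $\omega$ in an interval $[0,\omega_0]$. By the claim, $\omega_0<1$ and $\omega_0\gamma_q<\bar\gamma$. At $\omega_0$, the function $\Psi$ is therefore positive at both endpoints, and by (i) it has no interior zero. By compactness, $\Psi$ remains positive on $[0,\infty]$ for all nearby data. A small neighbourhood of a response with $\omega$ slightly above $\omega_0$ is the required open set. □

### Proof of Theorem 2

We may assume that $\lambda_R<\infty$. By (5), $Q_0-V_G\le3\|\boldsymbol f_G\|^2$, and this is trivially true if $\lambda_G=\infty$. It thus suffices to show that

$$\|\boldsymbol f_R\|^2\le\kappa^2(Q_0-V_G).$$

Let $z_0$ refer to the member that gives $\boldsymbol f_R$. Optimality of $V_G$ yields $V_G\le V_R$ and $V_G\le\kappa^2z_0$. Since $Q_{R2}\le V_R$, inequality (12) gives

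$$\|\boldsymbol f_R\|^2\le\kappa^2(Q_0-V_R)V_R/V_G.$$

If $V_G\ge Q_0/2$, then $(Q_0-V_R)V_R\le(Q_0-V_G)V_G$, and we are done. If $V_G<Q_0/2$, then (3) gives

$$\|\boldsymbol f_R\|^2\le Q_0-V_G+\frac{q^2}{N^2}V_G\le\left(1+\frac{q^2}{N^2}\right)(Q_0-V_G)\le\kappa^2(Q_0-V_G).\qquad\square$$

## Appendix B: Proof of Theorem 3

We turn Lemma 1 into moment inequalities for a single random variable, and then bound its second moment by means of pointwise inequalities. The latter device is standard in moment problems (Karlin and Studden, 1966).

### Step 1: Two moment inequalities

Let $\tau=\rho-1>0$ and $s_i=\tau d_{Ri}\in(0,\tau)$. Suppressing the index $i$, we have

$$e_R=e_G(1+s),\qquad d_G=\frac{\rho s}{\tau(1+s)},\qquad e_G=\frac{\tau-s}{\tau(1+s)}. \tag{13}$$

Let $E$ denote averaging over $i$ with weights $z_ie_{Gi}^2/\|\boldsymbol f_G\|^2$. The quantity to be bounded is

$$m_2=E(s^2)=\|\boldsymbol f_R-\boldsymbol f_G\|^2/\|\boldsymbol f_G\|^2 .$$

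Define

$$\psi_{\alpha,\delta}(s)=s^2+\frac{s(\alpha s-\delta)}{1+s},$$

which increases with $\alpha$ and decreases with $\delta$. Substitution of (13) verifies the identities

$$e_R^2-e_G^2(1+2d_G)=e_G^2\,\psi_{2,\,2/\tau}(s), \tag{14}$$

$$\rho e_Gd_G^2-e_Rd_R=e_G^2\,\psi_{\tau+2,\,1/\tau}(s), \tag{15}$$

$$\rho e_Gd_G-e_R=e_G^2(\tau s-1). \tag{16}$$

For (15) and (16), respectively, use the factorizations

$$\rho^3s-\tau(1+s)^3=(\tau-s)\{\tau s^2+\tau(\tau+3)s-1\},\qquad \rho^2s-\tau(1+s)^2=(\tau-s)(\tau s-1).$$

Subtract (5) from (3). Using (14) and $V_R\ge V_G$, we obtain

$$\|\boldsymbol f_G\|^2E\psi_{2,\,2/\tau}\le\frac{V_G}{N^2}\{D_R^2-D_G^2-2T_G(N-D_G)\}. \tag{17}$$

By (1), the inequality $V_R\ge V_G$ can also be written as

$$\sigma_R^2\ge\sigma_G^2\,\frac{N-D_R}{N-D_G}. \tag{18}$$

Combining (2), (4) and (15), and then applying (16), (18) and $s\le\tau$, gives

$$\begin{aligned}\|\boldsymbol f_G\|^2E\psi_{\tau+2,\,1/\tau}&=\rho\sigma_G^2\sum e_{Gi}d_{Gi}-\sigma_R^2D_R\\&\le\sigma_G^2\left\{(\tau^2-1)T_G+\frac{D_R(D_R-D_G)}{N-D_G}\right\}.\end{aligned} \tag{19}$$

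### Step 2: Part (i) for $\tau\le2$

Assume that $q\le N/4$, and let $\bar e=D_G/q$. Since $e_R=\rho e_G/(1+\tau e_G)$ is concave in $e_G$, and since $T_G\ge D_G^2/q$, we have

$$D_R\le\frac{\rho D_G}{1+\tau\bar e},\qquad T_G(N-D_G)\ge D_G^2(4-\bar e). \tag{20}$$

It follows that $D_R\le\rho D_G$ and that

$$D_G(D_R-D_G)\le\tau D_G^2(1-\bar e)\le\tfrac14\tau T_G(N-D_G).$$

Inserting these bounds in (17) and (19), and using (1), we find

$$\|\boldsymbol f_G\|^2E\psi_{2,\,2/\tau}\le\tfrac14\sigma_G^2T_G(\tau-2)(\tau+4), \tag{21}$$

$$\|\boldsymbol f_G\|^2E\psi_{\tau+2,\,1/\tau}\le\tfrac14\sigma_G^2T_G(\tau+1)(5\tau-4). \tag{22}$$

If $\tau\le1/2$, then $m_2\le1/4$ because $s<\tau$. For $1/2\le\tau\le2$ there are three cases.

- If $\tau\le4/5$, then (22) gives $E\psi_{5/2,\,2}\le0$.
- If $4/5\le\tau\le8/7$, average (21) and (22). The right side is a positive multiple of $6\tau^2+3\tau-12<0$. Thus $E\psi_{2+\tau/2,\,3/(2\tau)}\le0$, and so $E\psi_{9/4,\,15/8}\le0$.
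- If $\tau\ge8/7$, then (21) gives $E\psi_{2,\,7/4}\le0$.

In each case $E\psi_{\alpha,\delta}\le0$, with $2\le\alpha\le5/2$ and $\delta=(2\alpha+3)/4$. For such a pair, put $b=(\alpha+2)/3\in[4/3,3/2]$. Then

$$\psi_{\alpha,\delta}(s)-b\left(s^2-\tfrac14\right)=\frac{(s-\frac12)^2\{b-(b-1)s\}}{1+s}\ge0\qquad(0\le s\le3).$$

Taking averages yields $m_2\le1/4$. This is (7) for $\rho\le3$.

### Step 3: An inequality for large $\tau$

By (11) and (17),

$$\|\boldsymbol f_G\|^2E\psi_{2,\,2/\tau}\le\zeta J^2 \tag{23}$$

holds for every design with $\zeta=1$. If $q\le N/4$ and $\tau\ge2$, it also holds with $\zeta=1-9/\rho^2\ge0$, because (20) gives

$$D_G^2+2T_G(N-D_G)\ge\frac{D_R^2}{\rho^2}(1+\tau\bar e)^2(9-2\bar e)\ge\frac{9D_R^2}{\rho^2}.$$

To bound $J$, note that $\kappa^2z_0\ge V_G\ge Q_{G2}\ge Q_{R2}$. Hence $\sum z_id_{Ri}^2\le(1-\kappa^{-2})Q_{R2}$. Now use the identity

$$e_Rd_R=\frac\rho\tau\,e_Gs\,d_R+\frac1\tau\,e_G^2s(1+s).$$

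Multiply it by $z_iJ/Q_{R2}^{1/2}$ and sum over $i$. Applying the Cauchy–Schwarz inequality to the first term and (11) to the second gives

$$J^2\le\frac\rho\tau\{(1-\kappa^{-2})m_2\}^{1/2}\|\boldsymbol f_G\|\,J+\frac{\kappa-1}\tau\|\boldsymbol f_G\|^2E\{s(1+s)\}.$$

By the arithmetic–geometric mean inequality,

$$\frac{J^2}{\|\boldsymbol f_G\|^2}\le\frac{\rho^2}{\tau^2}(1-\kappa^{-2})m_2+\frac{2(\kappa-1)}\tau E\{s(1+s)\}.$$

Substituting this in (23) and rearranging, we obtain

$$A\,m_2\le E\,\frac{s(\delta-\alpha s)}{1+s}, \tag{24}$$

where now

$$\eta=\frac{2\zeta(\kappa-1)}\tau,\qquad A=1-\zeta(1-\kappa^{-2})\frac{\rho^2}{\tau^2}-\eta,\qquad\alpha=2-\eta,\qquad\delta=\frac2\tau+\eta .$$

Suppose that $\alpha>0$, and let $K=\delta^2/(4\alpha+\delta)$. The quadratic $\alpha s^2-(\delta-K)s+K$ has negative discriminant, so $s(\delta-\alpha s)/(1+s)\le K$ for all $s\ge0$. Therefore

$$A\,m_2\le\delta^2/(4\alpha+\delta). \tag{25}$$

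### Step 4: Part (i) for $\tau\ge2$

Here $\kappa\le4/3$, and we take $\zeta=1-9/\rho^2$. Then $\eta\le2\zeta/(3\tau)\le1/9$. The last inequality is equivalent to $\rho^3-7\rho^2+54\ge0$, which holds at the minimizing value $\rho=14/3$. It follows that

$$A\ge\frac{65\tau^2-126\tau+504}{144\tau^2}\ge\frac38,\qquad \delta\le\frac8{3\tau},\qquad 4\alpha+\delta=8-3\eta+\frac2\tau\ge8. \tag{26}$$

Thus (25) gives

$$m_2\le\frac{128}{65\tau^2-126\tau+504}.$$

The denominator equals 512 at $\tau=2$ and increases thereafter. It also exceeds $32\rho^2$, since $33\tau^2-190\tau+472$ has no real root. Hence $m_2\le\min(1/4,\,4/\rho^2)$, which completes the proof of (7).

Inequality (8) follows from (7) when $\lambda_R<\lambda_G$, and from $e_{Ri}\le e_{Gi}$ otherwise.

### Step 5: Part (ii)

Take $\zeta=1$. If $\tau\ge6\kappa^3$, then $\rho^2/\tau^2\le1+3/\tau$, so

$$A\ge\kappa^{-2}-3\kappa/\tau\ge\kappa^{-2}/2 .$$

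Also $\alpha\ge1$ and $\delta=2\kappa/\tau$. By (25), $m_2\le2\kappa^4/\tau^2\le4\kappa^4/\rho^2$.

If $\tau<6\kappa^3$, then $\rho<7\kappa^3$, and Theorem 2 gives

$$\|\boldsymbol f_R-\boldsymbol f_G\|\le\|\boldsymbol f_R\|\le\sqrt3\,\kappa\|\boldsymbol f_G\|\le13\kappa^4\rho^{-1}\|\boldsymbol f_G\|.\qquad\square$$

## Appendix C: Proof of Theorem 4

(i) The derivative of $d_{\lambda i}$ with respect to $\log\lambda$ is $d_{\lambda i}e_{\lambda i}$. Using (2), we find that the second derivative of $-2l_R$ with respect to $\log\lambda$, at $\lambda_R$, is

$$2\sigma_R^{-2}\sum z_id_{Ri}e_{Ri}^2-T_R-D_R^2/N .$$

This is nonnegative at a local maximum of $l_R$. In the notation of Appendix B, and with $m_1=E\{s/(1+s)\}$, we therefore have

$$\sigma_R^2T_R\le\frac2\tau\|\boldsymbol f_G\|^2E\{s(1+s)^2\}\le\frac2\tau\|\boldsymbol f_G\|^2\{m_1+(3+\tau)m_2\}. \tag{27}$$

By (7), $m_1\le m_2^{1/2}\le2/\rho$. Since $\tau\ge2$, the first inequality in (9) follows.

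Next, (24) and (26) give $m_2\le\delta m_1/A\le8m_1/\tau$. So the last factor in (27) is at most $21m_1$. Let $x=\gamma_1/\lambda_G$, so that $e_{Gi}\le xd_{Gi}$ for all $i$. By (13) and (4),

$$\|\boldsymbol f_G\|^2m_1=\frac\tau\rho\sum z_ie_{Gi}^2d_{Gi}\le\frac{\tau x}\rho\sum z_ie_{Gi}d_{Gi}^2\le\frac{\tau x}\rho\,\sigma_G^2D_G .$$

Finally, $\sigma_G^2\le4\sigma_R^2/3$ by (18). Substitution in (27) gives $\rho T_R\le56xD_G$.

(ii) Implied constants below depend only on $a,c_1,c_2$. Write $v=\gamma_1/\lambda$. Since $e_{\lambda i}\asymp\min(1,vi^{-a})$, we have

$$D_\lambda\lesssim v\quad(v\le1),\qquad D_\lambda\asymp T_\lambda\asymp\min(v^{1/a},q)\quad(v\ge1). \tag{28}$$

If $\lambda_R\ge\lambda_G$, then $D_R\le D_G$. Otherwise $D_R\le\rho D_G$, so we may assume that $\rho\ge3$.

If $x\le1$, then $T_R\ge e_{G1}^2\ge x^2/4$ and $D_G\lesssim x$. Hence (9) gives $\rho\lesssim1$, and so $D_R\lesssim D_G$. If $x\ge q^a$, then $D_R\le q\lesssim D_G$. In the remaining case $x\asymp D_G^a$, and (28) and (9) give

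$$D_R^{a+1}\lesssim\rho x\,T_R\le56x^2D_G\lesssim D_G^{2a+1}.\qquad\square$$

## Appendix D: Proof of Theorem 5

Any choice of $\gamma_i>0$, $z_i\ge0$, $z_0>0$ and $N>q$ can be realized with orthonormal columns in $\boldsymbol Z$ and a diagonal $\boldsymbol W$. We again write $\theta=1/\lambda$.

For parts (i)–(iv), first hold $q$, the $\gamma_i$ and $z_1,\dots,z_q$ fixed, and let $N\to\infty$ with $z_0=N+O(1)$. Then, uniformly in $\theta$,

$$N\log\frac{V(\lambda)}{V(\infty)}\to U(\theta)-U(0),\qquad-2\{l_R(\lambda)-l_R(\infty)\}\to L(\theta)-L(0),$$

where

$$U(\theta)=\sum(z_id_{\lambda i}^2+2e_{\lambda i}),\qquad L(\theta)=\sum\{z_id_{\lambda i}+\log(1+\gamma_i\theta)\}.$$

The global optima of the two criteria can accumulate only at minima of $U$ and $L$. It therefore suffices to construct examples for these two functions.

*Parts (i) and (ii).* Take $\gamma_1=1$ and $M$ further eigenvalues equal to $g\in(0,1)$. Let $z_1=BMg$ with $B>1$, and let $z_i=0$ for $i\ge2$. As $M\to\infty$,

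$$\frac{U(\theta)}{Mg}\to\frac B{(1+\theta)^2}+\frac{2\theta}{1+g\theta},\qquad\frac{L(\theta)}{Mg}\to\frac B{1+\theta}+\frac{\log(1+g\theta)}g. \tag{29}$$

The first convergence is uniform. The second is locally uniform and from above, and its limit tends to infinity with $\theta$. So the minimizers converge to the unique minimizers of the limits, which solve

$$\frac{(1+\theta_G)^3}{(1+g\theta_G)^2}=B=\frac{(1+\theta_R)^2}{1+g\theta_R}.$$

Each fit is $\theta/(1+\theta)$ times the same vector.

As $B\downarrow1$, we have $\theta_G\sim(B-1)/(3-2g)$ and $\theta_R\sim(B-1)/(2-g)$. The ratio of the fits tends to $(3-2g)/(2-g)$. Letting $g\to0$ proves (i).

For (ii), take $B=(1+1/g)^3/4$, so that $\theta_G=1/g$. As $g\to0$, we have $\theta_R\sim1/(4g^2)$, and so $\rho\sim1/(4g)$. The relative difference between the fits is $(\rho-1)/(1+\theta_R)\sim g$.

*Part (iii).* Let the first member be the design just described, with $B=1+\epsilon$. Let $M\to\infty$, $\epsilon\to0$ and $g\to0$, in that order. By Taylor expansion of (29), the quantities

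$$U(0)-\min U,\qquad L(0)-\min L,\qquad\|\boldsymbol f_G\|^2,$$

each divided by $Mg\epsilon^2$, tend to $1/3$, $1/4$ and $1/9$.

Let the second member have a single column, orthogonal to those of the first. Let the squared coordinate of $\boldsymbol y$ along it be $F=bMg\epsilon^2$, where $1/4<b<1/3$. For this member both $U$ and $L$ are minimized at $d=1/F$. The decrease in $U$ and the squared norm of the fit both equal $(F-1)^2/F$, and the decrease in $L$ is $F-1-\log F$. All three are asymptotic to $F$ as $M\to\infty$.

The two members have the same criterion values at $\lambda=\infty$. Hence GCV selects the first member and REML the second, and $\|\boldsymbol f_R\|^2/\|\boldsymbol f_G\|^2\to9b$. Now let $b\uparrow1/3$.

*Part (iv).* Take $\gamma_i=i^{-a}$, $z_1=q$ and $z_i=0$ for $i\ge2$, and let $q\to\infty$. Evaluating $U$ at $\theta=q^{a/(2a+1)}$ and using (28) gives

$$2D_G\le\min U\lesssim q^{1/(2a+1)}.$$

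An integral comparison shows that $\sum\log(1+\theta i^{-a})\lesssim\theta^{1/a}$. Evaluating $L$ at $\theta=q^{a/(a+1)}$ then gives

$$q/(1+\theta_R)\le\min L\lesssim q^{1/(a+1)}.$$

By (28), $D_R\gtrsim q^{1/(a+1)}$. So (10) fails with any smaller exponent.

*Part (v).* Fix $B>1$ and $g\in(0,1)$, and let $c=1/\{2(B^{1/2}-1)\}$. With $q=N-1$, take $\gamma_1=1+c$, $\gamma_q=c$ and all other eigenvalues equal to $g+c$. Let $z_1=Bg/(1-g)$, $z_q=1$, and $z_i=0$ for $1<i<q$. Put $\gamma_0=0$.

As $N\to\infty$ with $z_0$ fixed, the functions $V$ and $\exp(-2l_R/N)$ converge to

$$\sum_{i\in\{0,1,q\}}z_i\left(\frac{\lambda+g+c}{\lambda+\gamma_i}\right)^k,$$

with $k=2$ and $k=1$ respectively. The convergence is uniform on $[\epsilon,\infty]$ for each $\epsilon>0$. On $(0,\epsilon]$, both functions exceed $z_0g/\epsilon$ for large $N$, so the optima stay away from zero.

Next let $z_0\downarrow0$. Differentiating the two remaining terms shows that the optima converge to the positive values given by

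$$\lambda_G+c=\frac1{B^{1/3}-1},\qquad\lambda_R+c=\frac1{B^{1/2}-1}.$$

These values do not depend on $g$. As $g\to0$ we have $z_1\to0$, and hence

$$\frac{\|\boldsymbol f_R\|}{\|\boldsymbol f_G\|}\to\frac{e_{Rq}}{e_{Gq}}=\frac{B^{1/2}-1}{B^{1/3}-1}.$$

This ratio is unbounded as $B\to\infty$. □

## References

1. Cox, D., Koh, E., Wahba, G., and Yandell, B. S. (1988) Testing the (parametric) null model hypothesis in (semiparametric) partial and generalized spline models. *Ann. Statist.*, 16, 113–119.

2. Crainiceanu, C. M., and Ruppert, D. (2004) Likelihood ratio tests in linear mixed models with one variance component. *J. R. Statist. Soc.* B, 66, 165–185.

3. Craven, P., and Wahba, G. (1979) Smoothing noisy data with spline functions: estimating the correct degree of smoothing by the method of generalized cross-validation. *Numerische Mathematik*, 31, 377–403.

4. Efron, B. (2001) Selection criteria for scatterplot smoothers. *Ann. Statist.*, 29, 470–504.

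5. Greven, S., and Kneib, T. (2010) On the behaviour of marginal and conditional AIC in linear mixed models. *Biometrika*, 97, 773–789.

6. Karlin, S., and Studden, W. J. (1966) *Tchebycheff Systems: With Applications in Analysis and Statistics*. New York: Interscience.

7. Kauermann, G. (2005) A note on smoothing parameter selection for penalized spline smoothing. *Journal of Statistical Planning and Inference*, 127, 53–69.

8. Kou, S. C. (2004) From finite sample to asymptotics: a geometric bridge for selection criteria in spline regression. *Ann. Statist.*, 32, 2444–2468.

9. Krivobokova, T. (2013) Smoothing parameter selection in two frameworks for penalized splines. *J. R. Statist. Soc.* B, 75, 725–741.

10. Reiss, P. T., and Ogden, R. T. (2007) Functional principal component regression and functional partial least squares. *J. Am. Statist. Ass.*, 102, 984–996.

11. Reiss, P. T., and Ogden, R. T. (2009) Smoothing parameter selection for a class of semiparametric linear models. *J. R. Statist. Soc.* B, 71, 505–523.

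12. Ruppert, D., Wand, M. P., and Carroll, R. J. (2003) *Semiparametric Regression*. Cambridge: Cambridge University Press.

13. Stein, M. L. (1990) A comparison of generalized cross validation and modified maximum likelihood for estimating the parameters of a stochastic process. *Ann. Statist.*, 18, 1139–1157.

14. Wahba, G. (1985) A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.*, 13, 1378–1402.

15. Wood, S. N. (2011) Fast stable restricted maximum likelihood and marginal likelihood estimation of semiparametric generalized linear models. *J. R. Statist. Soc.* B, 73, 3–36.
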